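# The Covering Number in Learning Theory via the Hyperbolic Secant

Claude

*Autonomous unpublished manuscript*

Zhou proved that a ball of radius $R$ in the reproducing kernel Hilbert space of a kernel $k(x-t)$ on $[0,1]^n$ has logarithmic covering number $O((\ln (R/\eta))^{n+1})$ when $\hat k$ decays at a sufficiently fast exponential rate. We give a short proof. Such a kernel is dominated by a product of hyperbolic secants, and the hyperbolic secant kernel is the sum of a geometric series. Truncating this series gives the estimate. The argument works for every positive decay rate and recovers Zhou's explicit bound on its whole range. His other general estimates and his Gaussian bound follow from the same comparison principle.

*Key Words:* Learning Theory; covering number; reproducing kernel Hilbert space; hyperbolic secant kernel.

## 1. INTRODUCTION

Error bounds for kernel methods depend on the size of the hypothesis space, which is commonly measured by **covering numbers**. For a subset $S$ of a metric space, $\mathcal N(S,\eta)$ denotes the least number of closed balls of radius $\eta$ whose union contains $S$.

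Let $K$ be a **Mercer kernel** on a compact metric space $X$, that is, a continuous, symmetric, positive definite real kernel. Its reproducing kernel Hilbert space $\mathscr H_K$ is generated by the functions $K_x:=K(x,\cdot)$ and satisfies

$$
f(x)=\langle f,K_x\rangle_K,\qquad f\in\mathscr H_K,\ x\in X. \tag{1.1}
$$

Write $B_R$ for its ball of radius $R$ about the origin, and $I_K$ for its inclusion into $C(X)$ with the uniform norm.

The main result of Zhou [10] concerns $K(x,t)=k(x-t)$ on $X=[0,1]^n$, where $\hat k(\xi)=\int k(x)e^{-i\xi\cdot x}dx$ decays exponentially. It is an explicit estimate of the form

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le C_{k,n}\Big(\ln\frac R\eta\Big)^{n+1}. \tag{1.2}
$$

His proof interpolates on an equispaced grid. It bounds the Lagrange polynomials, expands $z^{Nt}$ in a binomial series, and estimates the low and high frequencies of the interpolation error separately.

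The simplest earlier proof of (1.2) known to us in this generality is that of van der Vaart and van Zanten [9, Lemma 4.5], which follows Kolmogorov and Tikhomirov [5]. They continue each function analytically to a complex strip and cut the cube into small cells. On each cell they bound the Taylor coefficients by Cauchy's formula, sum the tail, and round the remaining coefficients. Their constant is not made explicit. Further results on analytic kernels are in [2, 8].

For the Gaussian kernel there is a more direct route, due to Kühn [6] and refined by Steinwart and Fischer [7]. One truncates an explicit orthonormal basis and covers a finite dimensional ball. This even gives the sharp order, but it relies on a basis that is not available for a general $k$.

Our observation is that an expansion of one *larger* kernel is enough, and that the hyperbolic secant supplies it. Its Fourier transform is again a hyperbolic secant, so it dominates the given kernel. Its expansion is a geometric series on the whole real line, so the tail can be summed exactly. The resulting proof needs no interpolation, frequency splitting, analytic continuation, derivative estimates or partition of the cube.

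The separate ingredients are known. Comparison of kernels goes back to Aronszajn [1], and the truncation and volume argument is the one used in [6, 7]. The expansion of the hyperbolic secant is familiar from random polynomials and random power series [3, 4]. Our contribution is the use of this kernel as a majorant, which we have not seen in earlier covering estimates.

We prove (1.2) for every positive decay rate in Theorem 2. Substituting the parameters then gives Zhou's theorem [10, Theorem 3] exactly as he stated it.

PROPOSITION 1. *Let $k\in L^2(\mathbb R^n)$ be continuous and symmetric, with $0<\hat k(\xi)\le C_0e^{-\lambda|\xi|}$ almost everywhere and $\lambda>4+2n\ln4$. Let $K(x,t)=k(x-t)$ on $[0,1]^n$, and put*

$$
\Lambda:=\max\Big\{\frac1{e\lambda},\frac{4^n}{e^{\lambda/2}}\Big\},\qquad
C_1:=1+\frac{2\ln(16C_0)}{\ln(1/\Lambda)},\qquad
C_2:=\ln\Big(8\sqrt{\frac{C_0}\lambda}\,2^{n/2}e^{nC_1}\Big).
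$$

*If $0<\eta\le4R\sqrt{C_0}\,\Lambda^{(4n^2-1)/4}$, then*

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le
\Big(\frac4{\ln(1/\Lambda)}\ln\frac R\eta+1+C_1\Big)^n
\Big\{\Big(\frac{4n}{\ln(1/\Lambda)}+1\Big)\ln\frac R\eta+C_2\Big\}. \tag{1.3}
$$

Examples 1–3 recover Theorems 1 and 2 and Proposition 1 of [10]. They are not used in the proof of the main result.

## 2. THE HYPERBOLIC SECANT KERNEL AND ITS EXPANSION

This section describes the majorant. For $a>0$, $x\in\mathbb R^n$ and $\alpha\in\mathbb Z_+^n=\{0,1,\dots\}^n$, set

$$
s_a(x):=\prod_{j=1}^n\operatorname{sech}(ax_j),\qquad
\phi_\alpha(x):=s_a(x)\prod_{j=1}^n\tanh^{\alpha_j}(ax_j).
$$

Recall the classical integral $\int_{\mathbb R}\operatorname{sech}(u)e^{-i\omega u}du=\pi\operatorname{sech}(\pi\omega/2)$. Since $\operatorname{sech}u\ge e^{-|u|}$ and $\sum_j|\xi_j|\le\sqrt n\,|\xi|$, it gives

$$
\hat s_a(\xi)=\prod_{j=1}^n\frac\pi a\operatorname{sech}\frac{\pi\xi_j}{2a}
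\ge\Big(\frac\pi a\Big)^n\exp\Big\{-\frac{\pi\sqrt n}{2a}|\xi|\Big\}. \tag{2.1}
$$

LEMMA 2.1. *For $x,t\in[-\frac12,\frac12]^n$ and $m\in\mathbb N$,*

$$
\sum_{\alpha\in\mathbb Z_+^n}\phi_\alpha(x)\phi_\alpha(t)=s_a(x-t),\qquad
\sum_{\max_j\alpha_j\ge m}\phi_\alpha(x)^2\le n\tanh^{2m}(a/2).
$$

*Proof.* The identity $\cosh(u-v)=\cosh u\cosh v\,(1-\tanh u\tanh v)$ gives

$$
\operatorname{sech}(u-v)=\operatorname{sech}u\,\operatorname{sech}v\sum_{l=0}^\infty(\tanh u\tanh v)^l.
$$

Multiplying over the coordinates proves the first claim. In particular, $\sum_\alpha\phi_\alpha(x)^2=1$. Shifting $\alpha_j$ by $m$ shows that the terms with $\alpha_j\ge m$ add up to $\tanh^{2m}(ax_j)$. Summing over $j$ proves the second claim. ∎

## 3. ESTIMATING THE COVERING NUMBER BY COMPARISON

Here $K$ is any Mercer kernel. We combine the comparison idea of [1] with the usual volume argument, and include the proof of both steps.

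THEOREM 1. *Let $H$ be a real Hilbert space, $M>0$, and $\Phi:X\to H$ a continuous map with $\|\Phi(x)\|\le M$ for all $x$. Suppose that*

$$
\sum_{i,j}c_ic_jK(x_i,x_j)\le\Big\|\sum_ic_i\Phi(x_i)\Big\|^2 \tag{3.1}
$$

*for all finite families $x_i\in X$, $c_i\in\mathbb R$. If every $\Phi(x)$ is within distance $\eta/(2R)$ of a fixed subspace $V$ of dimension at most $d$, then*

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le d\ln\Big(1+\frac{4MR}\eta\Big). \tag{3.2}
$$

*Proof.* Let $f\in B_R$. By (1.1) and (3.1),

$$
\Big|\sum_ic_if(x_i)\Big|\le R\Big\|\sum_ic_iK_{x_i}\Big\|_K\le R\Big\|\sum_ic_i\Phi(x_i)\Big\|.
$$

So $\Phi(x)\mapsto f(x)$ defines a linear functional of norm at most $R$ on the span of $\Phi(X)$. By the Riesz theorem, $f=\langle g,\Phi(\cdot)\rangle$ for some $g\in H$ with $\|g\|\le R$.

Put $\delta=\eta/(2M)$. In the ball of radius $R$ of $V$, fix a maximal set $E$ with mutual distances greater than $\delta$. The balls of radius $\delta/2$ about its points are disjoint and lie in the ball of radius $R+\delta/2$. Comparing volumes gives $\#E\le(1+2R/\delta)^d$.

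Let $P$ be the orthogonal projection onto $V$. By maximality, some $v\in E$ satisfies $\|Pg-v\|\le\delta$. For every $x$,

$$
|f(x)-\langle v,\Phi(x)\rangle|
\le|\langle g,\Phi(x)-P\Phi(x)\rangle|+|\langle Pg-v,\Phi(x)\rangle|
\le\frac\eta2+\frac\eta2.
$$

Thus the closed balls of radius $\eta$ about the functions $\langle v,\Phi(\cdot)\rangle$, $v\in E$, cover $I_K(B_R)$ and hence its closure. ∎

If $\eta\ge MR$, a single ball about $0$ suffices. So (3.2) also gives

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le d\ln_+(8MR/\eta),\qquad \ln_+:=\max\{\ln,0\}. \tag{3.3}
$$

The choice $\Phi(x)=K_x$ now yields [10, Theorem 1].

EXAMPLE 1. *Let $X_N\subset X$ be finite, $A_N=[K(y,t)]_{y,t\in X_N}$, and $V=\operatorname{span}\{K_y:y\in X_N\}$. If $\varepsilon_K(N):=\sup_x\operatorname{dist}(K_x,V)\le\eta/(2R)$, then*

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le(\#X_N)\ln_+\Big(8\|K\|_\infty^{3/2}(\#X_N)\|A_N^{-1}\|_{\ell^2}\frac R\eta\Big).
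$$

*Proof.* Use (3.3) with $\Phi(x)=K_x$ and $M=\|K\|_\infty^{1/2}$. The least eigenvalue of $A_N$ is at most any diagonal entry, so $\|K\|_\infty\|A_N^{-1}\|_{\ell^2}\ge1$. ∎

Theorems 1 and 2 of [10] are printed with $\ln$ in place of $\ln_+$. The positive part is necessary: multiplying $K$ by a small constant preserves their hypotheses and makes the printed bounds negative.

## 4. KERNELS OF CONVOLUTION TYPE

From now on $K(x,t)=k(x-t)$ on $[0,1]^n$, where

$$
k(x)=(2\pi)^{-n}\int_{\mathbb R^n}\hat k(\xi)e^{i\xi\cdot x}d\xi
$$

and $\hat k$ is even, nonnegative and integrable. Translating the cube does not change the covering number.

THEOREM 2. *Suppose that $\hat k(\xi)\le C_0e^{-\lambda|\xi|}$ almost everywhere, for some $C_0,\lambda>0$. Put*

$$
M:=\sqrt{C_0}\Big(\frac{\sqrt n}{2\lambda}\Big)^{n/2},\qquad q:=\tanh\frac{\pi\sqrt n}{4\lambda}<1.
$$

*For every $m\in\mathbb N$ with $\sqrt n\,Mq^m\le\eta/(2R)$,*

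$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le m^n\ln\Big(1+\frac{4MR}\eta\Big). \tag{4.1}
$$

*In particular, (1.2) holds for all $0<\eta\le R/2$.*

*Proof.* Work on $[-\frac12,\frac12]^n$. Take $a=\pi\sqrt n/(2\lambda)$ and $\Phi(x)=(M\phi_\alpha(x))_\alpha\in\ell^2(\mathbb Z_+^n)$. By Lemma 2.1, $\langle\Phi(x),\Phi(t)\rangle=M^2s_a(x-t)$. Hence $\Phi$ is continuous and $\|\Phi(x)\|=M$. By (2.1) we have $\hat k\le M^2\hat s_a$, so

$$
\sum_{j,l}c_jc_l\,(M^2s_a-k)(x_j-x_l)
=(2\pi)^{-n}\int(M^2\hat s_a-\hat k)(\xi)\Big|\sum_jc_je^{i\xi\cdot x_j}\Big|^2d\xi\ge0.
$$

This is (3.1). By Lemma 2.1 again, $\Phi(x)$ is within $\sqrt n\,Mq^m$ of the $m^n$-dimensional space of sequences supported on $\{0,\dots,m-1\}^n$. Theorem 1 gives (4.1).

For $\eta\le R/2$, both the least admissible $m$ and the logarithm in (4.1) are at most a constant times $\ln(R/\eta)$. This gives (1.2). ∎

It remains only to compare constants.

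*Proof of Proposition 1.* Put $r=\sqrt n/\lambda$. Since $\lambda>2n\ln4>en$, we have $r^2\le1/(e\lambda)\le\Lambda<1$. Therefore

$$
q\le r\le\Lambda^{1/2},\qquad M^2\le C_0r^n\le C_0/\lambda\le C_0/n,
$$

where we used $r=1/\lambda$ for $n=1$ and $r^n\le r^2$ for $n\ge2$.

Define $T$ and $z$ by

$$
\eta=4R\sqrt{C_0}\,\Lambda^{T/4},\qquad z=4\sqrt{\frac{C_0}\lambda}\,\frac R\eta=\frac{\Lambda^{-T/4}}{\sqrt\lambda}.
$$

The assumption on $\eta$ says that $T\ge4n^2-1\ge3$. For $m=\lceil T/2\rceil$ we get $\sqrt n\,Mq^m\le\sqrt{C_0}\,\Lambda^{T/4}=\eta/(4R)$. So Theorem 2 gives

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le\lceil T/2\rceil^n\ln(1+z). \tag{4.2}
$$

Since $T+1=\frac4{\ln(1/\Lambda)}\ln\frac R\eta+C_1$, the right side of (1.3) equals

$$
(T+2)^n\ln\big(2^{1+n/2}e^{n(T+1)}z\big). \tag{4.3}
$$

Finally, $\lambda\Lambda=\max\{1/e,\,4^n\lambda e^{-\lambda/2}\}\le4^n$, whence $z\ge(\lambda\Lambda)^{-1/2}\ge2^{-n}$. Thus $1+z\le(2^n+1)z\le2e^nz$, and the bound (4.2) is at most (4.3). ∎

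As $\lambda\to0$, outside the range treated in [10], $q$ approaches $1$ exponentially fast. In that regime the localization in [9] gives a better dependence on $\lambda$. It also allows spectral measures without a density.

We close with the two remaining estimates announced in the introduction. For the Gaussian we insert into Theorem 1 the expansion used by Kühn [6].

EXAMPLE 2. *Let $k(x)=\exp\{-|x|^2/\sigma^2\}$, $0<\eta\le R/2$ and $L=\ln(R/\eta)$. Then*

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le\Big(2L+\frac n{\sigma^2}+3\Big)^n(L+2). \tag{4.4}
$$

*Proof.* On $[-\frac12,\frac12]^n$ put $\Phi_\alpha(x)=k(x)(\sqrt2\,x/\sigma)^\alpha/\sqrt{\alpha!}$. The exponential series gives $\langle\Phi(x),\Phi(t)\rangle=k(x-t)$, so (3.1) holds and $M=1$. Moreover,

$$
\sum_{|\alpha|\ge m}\Phi_\alpha(x)^2\le\sum_\alpha e^{|\alpha|-m}\Phi_\alpha(x)^2
=e^{-m+2(e-1)|x|^2/\sigma^2}\le e^{-m+n/\sigma^2}.
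$$

Apply Theorem 1 with $m=\lceil2\ln(2R/\eta)+n/\sigma^2\rceil$ and $d=m^n$, and use $\ln(1+4R/\eta)\le L+2$. ∎

Factor by factor, (4.4) is smaller than

$$
\Big(3L+\frac{54n}{\sigma^2}+6\Big)^n\Big((6n+1)L+\frac{90n^2}{\sigma^2}+11n+3\Big),
$$

and it is at most $2\cdot3^nL^{n+1}$ when $L\ge n/\sigma^2+3$. So it implies both assertions of [10, Proposition 1].

The last example is [10, Theorem 2]. Its hypothesis is tailored to equispaced interpolation, so here we keep Zhou's nodes.

EXAMPLE 3. *Let $N\in\mathbb N$, $Q=[-N/2,N/2]^n$, $d\mu=(2\pi)^{-n}\hat k(\xi)d\xi$, and*

$$
\lambda_k(N):=n(1+2^{-N})^{n-1}\max_j\int_Q\Big(\frac{|\xi_j|}N\Big)^Nd\mu+\big(1+(N2^N)^n\big)^2\mu(\mathbb R^n\setminus Q).
$$

*If $\lambda_k(N)\le(\eta/(2R))^2$, then*

$$
\ln\mathcal N(\overline{I_K(B_R)},\eta)\le(N+1)^n\ln_+\Big(8\sqrt{k(0)}\,\frac R\eta\Big). \tag{4.5}
$$

*Proof.* Regard the complex space $L^2(\mu)$ as a real Hilbert space and set $\Phi(x)(\xi)=e^{i\xi\cdot x}$. This map is continuous, (3.1) is an equality, and $M=\sqrt{k(0)}$. Put $S(\xi)=\sum_j(|\xi_j|/N)^N$ and $G=\{S\le1\}$. Let $V$ be the real span of the functions $\mathbf 1_G(\xi)e^{i\xi\cdot\alpha/N}$, $\alpha\in\{0,\dots,N\}^n$.

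For $\xi\in G$, let $p_{\xi_j}$ be the polynomial of degree at most $N$ interpolating $t\mapsto e^{i\xi_jt}$ at $0,1/N,\dots,1$. For $t\in[0,1]$ we have $\prod_{l=0}^N|Nt-l|\le N!$, because the factors in increasing order are at most $1,1,2,\dots,N$. The Lagrange remainder formula, applied to the real part after multiplication by a unimodular constant, gives

$$
|e^{i\xi_jt}-p_{\xi_j}(t)|\le\frac{|\xi_j|^{N+1}}{(N+1)!}\cdot\frac{N!}{N^{N+1}}\le\frac12\Big(\frac{|\xi_j|}N\Big)^N=:\delta_j.
$$

Hence, for $\xi\in G$ and $x\in[0,1]^n$,

$$
\Big|e^{i\xi\cdot x}-\prod_jp_{\xi_j}(x_j)\Big|\le\prod_j(1+\delta_j)-1\le e^{S/2}-1\le S\le\sqrt S.
$$

The Lagrange weights are real and independent of $\xi$, so $\xi\mapsto\mathbf 1_G(\xi)\prod_jp_{\xi_j}(x_j)$ belongs to $V$. Off $G$ it differs from $e^{i\xi\cdot x}$ by $1$ in modulus. Therefore

$$
\operatorname{dist}(\Phi(x),V)^2\le\int\min\{1,S\}\,d\mu\le\int_QS\,d\mu+\mu(\mathbb R^n\setminus Q)\le\lambda_k(N),
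$$

and (3.3) gives (4.5). ∎

The bound in [10, Theorem 2] has the additional factor $(N+1)^{n/2}(N2^N)^n$ inside the logarithm, so it follows from (4.5).
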